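\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\SO}{\operatorname{SO}(3)}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\Large\bf A Short Proof of Local Exponential Stability for an Attitude Observer on $\SO$ with Time-Varying Reference Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short proof of a stability theorem of Gamagedara, Lee and Chang for the complementary attitude observer with a constant gyro bias.
The theorem assumes a bounded angular velocity and reference directions that are uniformly non-collinear and change at a bounded rate.
It asserts local exponential stability, with explicit constants, when the attitude gain is large relative to that rate.
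Here, a single quaternion product replaces the matrix estimates of the original proof, and the theorem follows by differentiating two scalar functions.
The region of attraction, the overshoot and the rate are all recovered.
The same computation shows that one quarter of the original gain threshold suffices for local exponential stability.
\end{abstract}

\section{Introduction}

The complementary observer of~\cite{Mah08} estimates the attitude of a rigid body and the bias of its gyro from measurements of known reference directions.
Its analysis in~\cite{Mah08} takes those directions to be fixed in the inertial frame.
This excludes, for example, a vehicle that moves past the landmarks it observes.

Time-varying directions are treated in~\cite{Tru12} for an unbiased gyro.
Reference~\cite{Gri12} includes a bias and obtains semiglobal stability, after adding a projection to the bias estimator.
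Later, Gamagedara, Lee and Chang~\cite{Gam19} proved that the unmodified observer is locally exponentially stable if its gain is large relative to the rate of change of the directions.
Their proof, the only one of this theorem that we know of, is carried out with rotation matrices.
Much of it is spent on preparatory estimates, including an entrywise evaluation of the norm of the attitude error vector and three inequalities for the cross term of a Lyapunov function.

This paper proves the same theorem without those estimates.
In terms of the error quaternion, one $3\times3$ matrix describes both the error kinematics and the attitude error vector.
That matrix is a multiple of the identity plus a skew-symmetric matrix, so the required bounds reduce to the Pythagorean theorem.
We then choose a cross term that is bilinear in the error variables, so that its derivative needs no further lemma.
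The quaternion appears only in the analysis, and the observer still evolves on $\SO$.

The ingredients have precedents.
The quaternion expressions for the error function and the error vector are known; see~\cite{Tay12} and~\cite[Lemma~2]{Ber16}.
We derive them together, as the two parts of one product.
The scheme of an energy function augmented by a cross term is retained from~\cite{Gam19}, and it also appears in~\cite{Ber16} for fixed directions.
An error quaternion and a cross term are used for the projected observer in~\cite{Gri12}, and cross terms linear in the vector part of a quaternion are classical in attitude control~\cite{Wen91}.

In short, the contribution is a self-contained and much shorter proof of~\cite[Theorem~1]{Gam19} with all of its constants.
A weaker gain condition and a larger estimate of the region of attraction are by-products.

\section{Problem Formulation}

\subsection{Mathematical Preliminaries}

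We write $\|\cdot\|$ for the Euclidean norm of a vector or a quaternion, and for the Frobenius norm of a matrix.
The $3\times3$ identity matrix is $I$, and the hat map is given by $\hat v w=v\times w$.

A quaternion is the sum of a scalar and a vector of $\Re^3$, and its conjugate $q^*$ has the opposite vector part.
The quaternion product is associative, it multiplies norms, and on vectors it is
\begin{equation}\label{eqn:prod}
v\circ w=-v\cdot w+v\times w.
\end{equation}
Every $Q\in\SO$ is represented by a pair of unit quaternions $\pm q$, in the sense that $Qv=q\circ v\circ q^*$ for all $v\in\Re^3$~\cite{Kui99}.
If $\dot Q=\hat\omega Q$ and $q(0)$ represents $Q(0)$, then the solution of
\begin{equation}\label{eqn:lift}
\dot q=\tfrac12\,\omega\circ q
\end{equation}
represents $Q(t)$ for all $t$, since $Qv$ and $q\circ v\circ q^*$ both solve $\dot\xi=\omega\times\xi$.
Only these standard facts about quaternions are used.
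The proofs are collected in the Appendix.

\subsection{Attitude Observer Design Problem}

The attitude $R\in\SO$ of a rigid body with angular velocity $\Omega\in\Re^3$ satisfies $\dot R=R\hat\Omega$.
The measurements are
\[
\Omega_z=\Omega+\gamma,\qquad b_i=R^Ts_i,\quad i=1,\ldots,n,
\]
where $\gamma\in\Re^3$ is an unknown constant bias and the reference directions $s_i(t)$ are known unit vectors.
For constant weights $w_i>0$, let
\[
G=\sum_{i=1}^n w_is_is_i^T,\qquad F=\sum_{i=1}^n w_i(I-s_is_i^T).
\]
As in~\cite{Gam19}, the following hold for all $t\geq0$, with positive constants $B_\Omega$, $c$ and $d$.

\begin{assumption}\label{as:1}
The angular velocity obeys $\|\Omega(t)\|\leq B_\Omega$.
\end{assumption}
\begin{assumption}\label{as:2}
The middle eigenvalue of $G(t)$ is at least $c$.
\end{assumption}
\begin{assumption}\label{as:3}
The derivative of $G$ obeys $\|\dot G(t)\|\leq d$.
\end{assumption}

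Fix any constants $0<c_1\leq c_2$ such that
\begin{equation}\label{eqn:F}
c_1I\preceq F(t)\preceq c_2I,\qquad t\geq0.
\end{equation}
Each eigenvalue of $F=\mathrm{tr}[G]I-G$ is the sum of two eigenvalues of $G\succeq0$, so $c_1=c$ and $c_2=\sum_i w_i$ are admissible.
The problem is to estimate $R$ and $\gamma$ from the measurements.

\section{Attitude Observer on $\SO$}

\subsection{Error Variables}

For estimates $\bar R\in\SO$ and $\bar\gamma\in\Re^3$, set $E_R=R-\bar R$ and $e_\gamma=\gamma-\bar\gamma$.
The attitude error function and the attitude error vector are
\[
\Psi=\frac12\sum_{i=1}^n w_i\|b_i-\bar R^Ts_i\|^2,\quad
e_R=\sum_{i=1}^n w_i\,\bar R^Ts_i\times b_i.
\]
We resolve the errors in the inertial frame by setting
\[
Q=R\bar R^T,\qquad y=Re_\gamma,\qquad u=-Re_R,
\]
so that
\begin{equation}\label{eqn:Psi_u}
\Psi=\sum_{i=1}^n w_i(1-s_i\cdot Qs_i),\quad u=\sum_{i=1}^n w_i\,s_i\times Qs_i.
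\end{equation}
Comparison with \eqref{eqn:prod} suggests computing $\Psi$ and $u$ together, as the single quaternion $\Psi+u$.

\begin{lemma}\label{lem:J}
Let $q=p+\frac12x$, with $p\in\Re$ and $x\in\Re^3$, be a unit quaternion representing $Q$, and let $J=pI-\frac12\hat x$. Then
\begin{equation}\label{eqn:dict}
\|E_R\|^2=2\|x\|^2,\quad \Psi=\tfrac12x^TFx,\quad u=J^TFx.
\end{equation}
Moreover, for every $v\in\Re^3$,
\begin{equation}\label{eqn:J}
v^TJv=p\|v\|^2,\quad |p|\|v\|\leq\|Jv\|=\|J^Tv\|\leq\|v\|.
\end{equation}
\end{lemma}

By \eqref{eqn:dict}, the bounds \eqref{eqn:F} hold exactly when $\frac14c_1\|E_R\|^2\leq\Psi\leq\frac14c_2\|E_R\|^2$ for all $\bar R$ and $t$.
Thus $c_1$ and $c_2$ have the same meaning as in~\cite{Gam19}.

\subsection{Attitude and Bias Observer}

With gains $k_R,k_\gamma>0$, the observer of~\cite{Mah08} is
\begin{equation}\label{eqn:obs}
\dot{\bar R}=\bar R[\Omega_z-\bar\gamma-k_Re_R]^\wedge,\qquad \dot{\bar\gamma}=k_\gamma e_R.
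\end{equation}
Its solutions exist for all $t\geq0$, because $\SO$ is compact and $e_R$ is bounded.
The estimation error is measured by $z=(\|E_R\|,\|e_\gamma\|)\in\Re^2$ and by the energy
\[
V_0=\Psi+\frac{1}{2k_\gamma}\|e_\gamma\|^2.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, with $k_\gamma>0$ and $k_R>2d/c_1^2$.
Then the solution $(\bar R,\bar\gamma)=(R,\gamma)$ of \eqref{eqn:obs} is locally exponentially stable.

In detail, take any $0<a<\frac12$ and $0<\mu<\sqrt{c_1/(4k_\gamma)}$, and put
\begin{gather*}
A=\tfrac12\{(1-a)c_1^2k_R-d\},\qquad K=c_2k_R+\tfrac12B_\Omega,\\
M_1=\begin{bmatrix}\frac{c_1}{4}&-\frac{\mu}{\sqrt2}\\ -\frac{\mu}{\sqrt2}&\frac{1}{2k_\gamma}\end{bmatrix},\qquad
M_2=\begin{bmatrix}\frac{c_2}{4}&\frac{\mu}{\sqrt2}\\ \frac{\mu}{\sqrt2}&\frac{1}{2k_\gamma}\end{bmatrix},\\
M_3=\begin{bmatrix}A-\mu c_2k_\gamma&-\sqrt2\mu K\\ -\sqrt2\mu K&2\mu(1-2a)\end{bmatrix},\\
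\beta=\sqrt{\frac{\lambda_{\max}(M_2)}{\lambda_{\min}(M_1)}},\qquad
\sigma=\frac{\lambda_{\min}(M_3)}{\lambda_{\max}(M_2)}.
\end{gather*}
Every solution with
\begin{equation}\label{eqn:IC}
V_0(0)\leq2ac_1
\end{equation}
satisfies, for all $t\geq0$,
\begin{equation}\label{eqn:decay}
\|z(t)\|\leq\beta\|z(0)\|e^{-\sigma t/2}.
\end{equation}
The rate $\sigma$ is positive if and only if
\begin{equation}\label{eqn:mu}
\mu<\mu_*:=\frac{(1-2a)A}{K^2+c_2k_\gamma(1-2a)},
\end{equation}
and $\mu_*>0$.
\end{theorem}

This contains \cite[Theorem~1]{Gam19}, where \eqref{eqn:decay} is stated under two further upper bounds on $\mu$.
One is $A/(c_2k_\gamma)$, which exceeds $\mu_*$.
The other is $\mu_*$ with $c_2k_R(1-2a)$ printed in place of $c_2k_\gamma(1-2a)$.
This appears to be a misprint, since for large $k_\gamma$ the printed bounds allow $\sigma\leq0$.
Theorem~\ref{thm:main} covers both the printed and the corrected statement.

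The cross term used in~\cite{Gam19} is $y\cdot(Q-Q^T)^\vee$, where $\vee$ inverts the hat map.
In our variables it equals $2p\,x\cdot y$, and we drop the factor $p$.
This shortens the differentiation.
It also changes the guaranteed damping of the bias error from a multiple of $\cos\theta$ to a multiple of $p=\cos(\theta/2)$, where $\theta\in[0,\pi]$ is the angle of $Q$.
As a result, the argument does not stop at $\theta=90^\circ$.

\begin{corollary}\label{cor:wide}
Let Assumptions \ref{as:1}--\ref{as:3} hold, with $k_\gamma>0$ and
\begin{equation}\label{eqn:weak}
0<a<1,\qquad (1-a)c_1^2k_R>\tfrac12d.
\end{equation}
Then \eqref{eqn:IC} implies \eqref{eqn:decay} with some positive constants in place of $\beta$ and $\sigma$, depending only on $a,c_1,c_2,d,B_\Omega,k_R,k_\gamma$.
In particular, local exponential stability holds whenever $k_R>d/(2c_1^2)$.
\end{corollary}

In summary, the proof differs from that of~\cite{Gam19} as follows:
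(i) the angle-axis trace identity and the entrywise evaluation of $\|e_R\|^2$ are replaced by the one product \eqref{eqn:key};
(ii) no variation of $\Psi$ on $\SO$ is computed, since $\Psi$ is a quadratic form in $x$;
(iii) the hat map identity and the three inequalities for $\mathrm{tr}[Q]I-Q$ and $Q-Q^T$ are not needed, since the cross term is bilinear.

\section{Numerical Example}

We evaluate the conditions at the values $c_1=1$, $d=1.14$ and $k_R=2.53$ used in~\cite{Gam19}.
Theorem~\ref{thm:main} requires $k_R>2.28$, and it covers initial errors with $V_0(0)<1$.
Corollary~\ref{cor:wide} gives local exponential stability for $k_R>0.57$.
At $k_R=2.53$ it admits $a=0.77$, and so it covers $V_0(0)\leq1.54$.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:J}}
\begin{proof}
For $s\in\Re^3$, \eqref{eqn:prod} gives $q\circ s-s\circ q=x\times s$, and hence
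\begin{equation}\label{eqn:Qs}
Qs-s=(x\times s)\circ q^*.
\end{equation}
Summing the squared norms over the standard basis gives $\|E_R\|^2=\|Q-I\|^2=2\|x\|^2$.
For a unit vector $s$, multiply \eqref{eqn:Qs} on the left by $s$ to obtain
\[
(1-s\cdot Qs)+s\times Qs=(x-ss^Tx)\circ q^*.
\]
By \eqref{eqn:Psi_u}, the weighted sum over $s=s_1,\ldots,s_n$ is
\begin{equation}\label{eqn:key}
\Psi+u=(Fx)\circ q^*.
\end{equation}
The right hand side has scalar part $\frac12x^TFx$ and vector part $pFx+\frac12x\times Fx=J^TFx$, which proves \eqref{eqn:dict}.

The vectors $Jv$ and $J^Tv$ are $pv\mp\frac12x\times v$.
The two terms are orthogonal and $p^2+\frac14\|x\|^2=1$, which proves \eqref{eqn:J}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The hypotheses imply $A>0$ and \eqref{eqn:weak}.

\emph{Two derivatives.}
From \eqref{eqn:obs},
\[
\dot Q=R(k_Re_R-e_\gamma)^\wedge\bar R^T=\hat\omega Q,\qquad \omega=-(y+k_Ru).
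\]
Represent $Q(t)$ by the solution $q=p+\frac12x$ of \eqref{eqn:lift}, with the sign chosen so that $p(0)\geq0$.
The vector part of \eqref{eqn:lift} and the derivative of $y=Re_\gamma$ give
\[
\dot x=-J(y+k_Ru),\qquad \dot y=(R\Omega)\times y+k_\gamma u.
\]
By Lemma~\ref{lem:J} and \eqref{eqn:F}, the vector $u=J^TFx$ satisfies $c_1|p|\|x\|\leq\|u\|\leq c_2\|x\|$, and $V_0=\frac12x^TFx+\frac{1}{2k_\gamma}\|y\|^2$.
Using $\dot F=-\dot G$ and \eqref{eqn:J}, we find
\begin{align}
\dot V_0&=-u\cdot(y+k_Ru)-\tfrac12x^T\dot Gx+y\cdot u\nonumber\\
&\leq-(p^2c_1^2k_R-\tfrac12d)\|x\|^2,\label{eqn:V0dot}\\
\tfrac{d}{dt}(x\cdot y)&=-p\|y\|^2-k_R\,y^TJu\nonumber\\
&\quad+x\cdot\{(R\Omega)\times y+k_\gamma u\}\nonumber\\
&\leq-p\|y\|^2+(c_2k_R+B_\Omega)\|x\|\|y\|\nonumber\\
&\quad+c_2k_\gamma\|x\|^2.\label{eqn:xydot}
\end{align}

\emph{Invariance.}
Whenever $V_0\leq2ac_1$, we have $\|x\|^2\leq4a$, that is, $p^2\geq1-a$.
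The coefficient $p^2c_1^2k_R-\frac12d$ in \eqref{eqn:V0dot} is then positive by \eqref{eqn:weak}.
By \eqref{eqn:IC}, this applies at $t=0$.
If the coefficient had a first zero at a time $T$, then \eqref{eqn:V0dot} would give $V_0(T)\leq V_0(0)\leq2ac_1$, making it positive at $T$.
So it never vanishes, $V_0$ is nonincreasing, and by continuity $p\geq\sqrt{1-a}$ for all $t\geq0$.

\emph{Decay.}
Let $V=V_0+2\mu\,x\cdot y$.
Since $z=(\sqrt2\|x\|,\|y\|)$, both $V$ and $V_0$ lie between $z^TM_1z$ and $z^TM_2z$.
The matrix $M_1$ is positive-definite because $\mu^2<c_1/(4k_\gamma)$.
From \eqref{eqn:V0dot} and \eqref{eqn:xydot},
\begin{align}
-\dot V&\geq\{(1-a)c_1^2k_R-\tfrac12d-2\mu c_2k_\gamma\}\|x\|^2\nonumber\\
&\quad-2\mu(c_2k_R+B_\Omega)\|x\|\|y\|\nonumber\\
&\quad+2\mu\sqrt{1-a}\,\|y\|^2.\label{eqn:Vdot}
\end{align}
Replacing $\frac12d$ by $d$, $c_2k_R$ by $2c_2k_R$, and $\sqrt{1-a}$ by $1-2a$ can only decrease the right hand side, and it yields exactly $z^TM_3z$.

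If $\sigma>0$, it follows that $\dot V\leq-\lambda_{\min}(M_3)\|z\|^2\leq-\sigma V$.
Hence $V(t)\leq V(0)e^{-\sigma t}$, which gives \eqref{eqn:decay}.
If $\sigma\leq0$, then \eqref{eqn:decay} already follows from $V_0(t)\leq V_0(0)$.

Finally, the lower right entry of $M_3$ is positive, so $\sigma>0$ if and only if
\[
\det M_3=2\mu\{(1-2a)(A-\mu c_2k_\gamma)-\mu K^2\}>0,
\]
which is \eqref{eqn:mu}.
As $A>0$, this holds for small $\mu$.
Since \eqref{eqn:IC} holds for all small $\|z(0)\|$, local exponential stability follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:wide}}
\begin{proof}
Up to \eqref{eqn:Vdot}, the preceding proof uses no condition on $a$ and $k_R$ other than \eqref{eqn:weak}.
The right hand side of \eqref{eqn:Vdot} is a quadratic form in $(\|x\|,\|y\|)$ with a positive last coefficient and with determinant
\[
2\mu\sqrt{1-a}\,\{(1-a)c_1^2k_R-\tfrac12d\}-O(\mu^2).
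\]
It is therefore positive-definite for small $\mu>0$, and the decay step applies with this form in place of $z^TM_3z$.
If $k_R>d/(2c_1^2)$, then \eqref{eqn:weak} holds for small $a>0$.
\end{proof}

\end{document}
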